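# A Four Marginal Theorem for Interpoint Distance Based Tests in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed before the interpoint distances of two $p$-dimensional samples reveal dependence of a given order. The distance may be the $L^1$-norm, any $L^q$-norm with $1\le q<\infty$, or a more general sum of coordinatewise dissimilarities. The test may be any function of the distance matrix. Let $N$ be the total sample size, and let the coordinates be locally dependent with a continuous component. We prove that every such test has trivial power if the bivariate marginals agree and $N=o(p^{1/2})$, if the trivariate marginals agree and $N=o(p^{2/3})$, or if the four-dimensional marginals agree and $N=o(p/\log^2p)$. Explicit $L^1$ based tests show that the first two rates are sharp. The hierarchy then stops: with a constant multiple of $p$ observations, the $L^1$ distances detect a fixed difference in a marginal of any fixed order. The lower bounds follow from a total variation comparison of entire distance matrices, which holds far beyond the range $N\ll p^{1/3}$ of Gaussian approximation.

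## 1. Introduction

Given independent samples $X_1,\dots,X_n\sim F$ and $Y_1,\dots,Y_m\sim G$ in $\mathbb R^p$, with $N=n+m$, we wish to test
$$H_0:F=G\quad\text{versus}\quad H_A:F\ne G .$$
Many procedures begin by replacing the data with their interpoint distances. Examples are the energy distance [18], the maximum mean discrepancy (MMD) [13] and graph-based tests [10]. In fixed dimension this reduction is justified by a characterization theorem: under regularity conditions, the within-sample and between-sample distances have the same law only if $F=G$ [16].

High dimension is different. Zhu and Shao [22] considered dissimilarities of the form
$$\varphi\Big\{\frac1p\sum_{u=1}^p\psi(x_u,y_u)\Big\},\tag{1.1}$$
which include the $L^1$-norm, the $L^2$-norm, and the Gaussian and Laplacian kernels. For small and moderate samples, they proved that the associated energy permutation tests are inconsistent when $F$ and $G$ share their univariate marginals. They recommended the $L^1$-norm, which is sensitive to the whole of each marginal. They also raised the possibility of an intrinsic obstruction, and asked whether other tests can see beyond univariate marginals.

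Subsequent work has mostly analysed particular statistics. Gao and Shao [11] and Yan and Zhang [21] related the moments detected by Euclidean MMD to the growth of $N$. Chakraborty and Zhang [8] detect differences within prescribed groups of coordinates by changing the metric. Tests built on $L^1$ and related distances continue to be developed, with consistency proved under differences in univariate marginals [3, 12, 17]. The failure of one statistic, however, does not show that the distances lack the information.

The closest results that apply to all statistics come from random matrix theory. For Gaussian or i.i.d. log-concave coordinates, the off-diagonal Gram matrix is asymptotically Gaussian in total variation when $p\gg N^3$, up to logarithms, and this fails when $p\ll N^3$ [6, 7, 14]. The same threshold governs dense $L^q$ geometric graphs on the torus [1, 4]. Comparison with a model having independent entries is therefore confined to $N\ll p^{1/3}$.

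This paper addresses two questions.

1. If $F$ and $G$ have the same $r$-dimensional marginals, how large must $N$ be before *any* test based on (1.1) has power?
2. Which distance and which tests attain this limit?

The answers are summarized below.

| Marginals agree up to order | Every test has trivial power if | An $L^1$ test is consistent, under the signal conditions of Section 3.2, if |
|---|---|---|
| $1$ | | $n\wedge m\to\infty$ |
| $2$ | $N=o(p^{1/2})$ | $n\wedge m\gg p^{1/2}$ |
| $3$ | $N=o(p^{2/3})$ | $n\wedge m\gg p^{2/3}$ |
| $r\ge4$ | $N=o(p/\log^2p)$ | $n\wedge m\ge Cp$ |

The main result, Theorem 3.1, gives the middle column. It concerns exact distances, observed without noise. It allows nonsmooth $\psi$ and dependent, nonstationary coordinates, and it uses no rotational invariance.

The proof replaces one coordinate at a time, as in Lindeberg's method. One coordinate moves the distance matrix by order $N$, while the other coordinates supply noise of order $\sqrt p$ in each direction. The usual bound on a Taylor remainder is thus useless for $N\gg\sqrt p$. We instead expand by resampling one observation at a time, which gains a factor of about $\sqrt{N/p}$ at every order. This requires control of about $\log p$ derivatives of the law of the distance matrix. We obtain it by an approximate integration by parts whose error is repeatedly passed on to unused coordinates.

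Resampling identities and cumulant expansions are familiar from Stein's method [5, 9]. Integration by parts on a continuous component is used in [2], and bounds on Fisher information through vector fields are used in [7]. Multigraph cumulants of $L^q$ distances appear in [1].

### 1.1. Notation

Write $[N]=\{1,\dots,N\}$, and let $\mathbf Z=(z_{iu})$ be the $N\times p$ data matrix with rows $Z_1,\dots,Z_N$. We assume $p\ge2$. The Euclidean, Hilbert space and Hilbert–Schmidt norms are all denoted by $|\cdot|$. For random $Q$ we put $\|Q\|=(E|Q|^2)^{1/2}$. The total variation distance between the laws of two random elements is $\mathrm{TV}(\cdot,\cdot)$. The joint distribution function of coordinates $u_1,\dots,u_s$ under $F$ is $F_{u_1\dots u_s}$. Finally, $a\gg b$ means $a/b\to\infty$.

## 2. Tests Based on the Distance Matrix

Define
$$D(\mathbf Z)=(D_{ij})_{i<j},\qquad D_{ij}=\sum_{u=1}^p\psi(z_{iu},z_{ju}).$$
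A *distance based test* is any measurable, possibly randomized, test that depends on the data only through $D(\mathbf Z)$ and the sample labels. This includes every choice of $\varphi$ in (1.1), bandwidths selected from the distances, graph-based statistics and permutation calibration.

The coordinates take values in a compact interval $\mathcal X$. Unbounded data are treated in Remark 3.1. Fix an integer $\kappa\ge0$ and constants $M\ge1$ and $\eta,\ell,\delta>0$.

**Assumption 1.** The function $\psi$ is symmetric and $|\psi|\le M$. For each $y$, the function $\psi(\cdot,y)$ is $M$-Lipschitz and its derivative has total variation at most $M$.

**Assumption 2.** The vector $(x_1,\dots,x_p)$ can be represented as
$$x_u=(1-b_u)g_u+b_u\varepsilon_u .$$
Here $\omega_1,\dots,\omega_{p+\kappa},\varepsilon_1,\dots,\varepsilon_p$ are independent, and $\varepsilon_u$ is uniform on an interval $I_u\subset\mathcal X$ of length $\ell$. The variables $g_u\in\mathcal X$ and $b_u\in\{0,1\}$ are measurable functions of $(\omega_u,\dots,\omega_{u+\kappa})$, and $P(b_u=1)\ge\eta$.

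**Assumption 3.** For each $u$, there are $x,x',y,y'\in I_u$ with
$$|\psi(x,y)-\psi(x,y')-\psi(x',y)+\psi(x',y')|\ge\delta,$$
and there are $w,w'\in I_u$ with $|E\psi(w,x_u)-E\psi(w',x_u)|\ge\delta$.

We call a distribution *regular* if it satisfies Assumptions 2 and 3.

**Remark 2.1.** Assumption 2 describes $\kappa$-dependent coordinates with a continuous component of arbitrarily small fixed weight. It holds for independent blocks of bounded size whose densities are uniformly bounded below on cubes of a fixed size. It also holds for any moving function of independent variables, continuous or discrete, after each entry is independently replaced by a uniform draw with probability $\eta$. Example 4.3 shows that the continuous component cannot be omitted.

**Remark 2.2.** For $\psi(x,y)=|x-y|^q$ with $q\ge1$, Assumption 1 holds and Assumption 3 follows from Assumption 2. Indeed, taking $x=y$ and $x'=y'$ at the two ends of $I_u$ gives $2\ell^q$ in the first condition. For the second, consider the second difference of $|\cdot-y|^q$ over the ends and midpoint of $I_u$. It is nonnegative for every $y$, and its average over $y\in I_u$ is $2(1-2^{-q})\ell^q/(q+1)$. So one can take $\delta=\eta\ell^q/(2q+2)$.

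## 3. Power Analysis

We classify alternatives by the order up to which their marginals agree:
$$\mathcal H_r=\{(F,G):F_{u_1\dots u_r}=G_{u_1\dots u_r}\text{ for all }u_1,\dots,u_r\in[p]\}.$$
The classes $\mathcal H_1$ and $\mathcal H_2$ appear in [22] as sufficient conditions for loss of power of the energy statistic.

### 3.1. Trivial Power

**Theorem 3.1.** *Let $r\ge2$ and suppose Assumption 1 holds. Let $\mathbf Z$ and $\mathbf Z'$ be $N\times p$ matrices, each with independent regular rows. Suppose that all $2N$ rows have the same univariate marginals $\mu_1,\dots,\mu_p$, and that for every $i$ the rows $Z_i$ and $Z_i'$ have the same $r$-dimensional marginals. There is a constant $C$, depending only on $r,M,\kappa,\eta,\ell,\delta$, such that if*
$$p\ge CN(\log p)^2,\tag{3.1}$$
*then*
$$\mathrm{TV}\big(D(\mathbf Z),D(\mathbf Z')\big)\le C\left(\frac{N^{\lceil r/2\rceil+1}}{p^{\,r-1}}\right)^{1/2}.$$

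For $r=2,3,4$ the bounds are $CN/\sqrt p$, $CN^{3/2}/p$ and $C(N/p)^{3/2}$. Drawing all rows of $\mathbf Z$ from $F$, and letting $\mathbf Z'$ be the two sample data, gives the following consequence.

**Corollary 3.1.** *Suppose Assumption 1 holds, $F$ and $G$ are regular, and $(F,G)\in\mathcal H_r$. Consider any distance based test that has level $\alpha$ when both samples come from $F$. As $p\to\infty$, its power against $(F,G)$ is at most $\alpha+o(1)$ in each of the following cases:*

1. *$r=2$ and $N=o(p^{1/2})$;*
2. *$r=3$ and $N=o(p^{2/3})$;*
3. *$r\ge4$ and $N=o(p/\log^2p)$.*

The test is allowed to know $F$ and $G$. Since the rows in Theorem 3.1 need not be identically distributed, the same bounds apply to multisample and change point tests.

**Remark 3.1.** For fixed $r,\eta,\ell,\delta$, every constant in the proof is polynomially bounded in $M$ and $\kappa+1$. Suppose $\psi(x,y)=|x-y|^q$ and Assumption 2 holds with $\mathcal X=\mathbb R$ and uniformly subexponential coordinates. Clipping at a large multiple of $\log p$ preserves the hypotheses and changes the data with probability $O(p^{-r})$. Theorem 3.1 then holds with $C$ replaced by $C(\log p)^{C}$.

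**Remark 3.2.** The exponents have a combinatorial explanation. The terms of the expansion are indexed by multigraphs on the observations. Those with $k$ edges and $v$ vertices contribute about $p(N^v/p^k)^{1/2}$. Centering removes graphs with a vertex of degree one, and under $\mathcal H_r$ some vertex must have degree above $r$. For $r=2$ the leading graph is a triple edge. For $r=3$ it is two double edges sharing a vertex. For $r\ge4$ every surviving graph has $v\le k-2$, so its contribution is at most a power of $N/p$.

### 3.2. Consistency with the $L^1$-Distance

In this subsection $\psi(x,y)=|x-y|$ and $\mathcal X=[0,1]$. Define
$$\Phi(z)=\big(\mathbb 1\{z_u\le\cdot\,\}\big)_{u\le p}\in L^2[0,1]^p,$$
so that $D_{ij}=|\Phi(Z_i)-\Phi(Z_j)|^2$.

Split each sample into triples $(Z_{i,1},Z_{i,2},Z_{i,3})$, discarding any remainder. With $(c_1,c_2,c_3)=(2,-1,-1)$, put $y_i=\sum_ac_a\Phi(Z_{i,a})$. These vectors are centered, and their inner products can be computed from the distances:
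$$K_{ij}:=\langle y_i,y_j\rangle=-\frac12\sum_{a,b=1}^3c_ac_b\|Z_{i,a}-Z_{j,b}\|_1 .$$

For $s=2,3$, let $U_s$ be the average of $K_{ij}^s$ over pairs of distinct $X$-triples, plus the same average for $Y$-triples, minus twice the average over mixed pairs. Let $U_4$ be the average of
$$(K_{i_1i_2}^2-K_{i_4i_5}^2)(K_{i_1i_3}^2-K_{i_6i_7}^2)$$
over distinct $X$-triples $i_1,\dots,i_7$, minus the same average for $Y$-triples. The corresponding population quantities are
$$\Gamma_s(F,G)=\sum_{u_1,\dots,u_s}\int_{[0,1]^s}(F_{u_1\dots u_s}-G_{u_1\dots u_s})^2,\qquad\Omega(F)=\operatorname{var}\langle y,\Sigma y\rangle,$$
where $y$ is formed from a triple drawn from $F$ and $\Sigma$ is its covariance operator.

**Theorem 3.2.** *Let $F$ and $G$ have $\kappa$-dependent coordinates in $[0,1]$, fix $\beta>0$, and let $p\to\infty$.*

1. *Let $s\in\{2,3\}$ and $n\wedge m\gg p^{(s-2)/2}$. Then $P(U_s>18\beta p)$ tends to $0$ if $F=G$, and to $1$ if $(F,G)\in\mathcal H_{s-1}$ and $\Gamma_s(F,G)\ge\beta p$.*
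2. *Let $n\wedge m\gg p^{2/3}$. Then $P(|U_4|>\beta p/2)$ tends to $0$ if $F=G$, and to $1$ if $|\Omega(F)-\Omega(G)|\ge\beta p$.*

*The convergence is uniform over the indicated pairs.*

Thus, when bivariate marginals agree, the $L^1$-distance detects every trivariate discrepancy of total size $\beta p$ at the rate $p^{1/2}$. No distance covered by Corollary 3.1 has a better rate.

For higher orders, let $\Xi$ be the positive semidefinite $N\times N$ matrix with entries $(D_{1i}+D_{1j}-D_{ij})/2$, where $D_{ii}=0$. Set
$$\Lambda_R=\sup_{v=\Xi^{1/2}w,\ |w|\le R}\Big|\frac1n\sum_{j\le n}e^{\mathrm iv_j}-\frac1m\sum_{j>n}e^{\mathrm iv_j}\Big| .$$
This is a variant of the kernel projection statistics of [20], and its analysis is a standard Rademacher argument. Its role is to show that the last case of Corollary 3.1 is nearly optimal for every $r$.

**Theorem 3.3.** *Let $F,G$ be arbitrary distributions on $[0,1]^p$, let $R,\beta>0$, and suppose $n\wedge m\ge(64R/\beta)^2p$. The test that rejects when $\Lambda_R>\beta/2$ has error probability at most $2\exp\{-\beta^2(n\wedge m)/128\}$, both when $F=G$ and when*
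$$\sup_{|t|\le R}\big|Ee^{\mathrm i\langle t,X\rangle}-Ee^{\mathrm i\langle t,Y\rangle}\big|\ge\beta .$$

## 4. Examples

In these examples the distance is $L^1$, blocks of coordinates are independent, and $p$ is a multiple of the block size. To *contaminate* a vector means to replace each coordinate, independently with probability $\eta\in(0,1)$, by a uniform draw from $[0,1]$. This preserves membership of $\mathcal H_r$ and makes both distributions regular.

**Example 4.1 (the rates $p^{1/2}$ and $p$).** This extends Example 4.4(ii) of [22]. Under $F$, take independent fair bits. Under $G$, take blocks of $r+1$ fair bits conditioned to have even sum. Contaminate both.

Then $(F,G)\in\mathcal H_r$. The block laws differ, because $\prod_u(1-2x_u)$ over a block has mean $0$ under $F$ and $(1-\eta)^{r+1}$ under $G$. For $r=2$ it follows that $\Gamma_3\ge\beta p$ for some $\beta>0$, so the critical sample size has exact order $p^{1/2}$. For every $r$, the characteristic functions differ at a fixed $t$ supported on the first block. Hence for $r\ge4$ the critical size lies between $cp/\log^2p$ and $Cp$.

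With access to the coordinates, a single observation distinguishes $F$ from $G$, by averaging the products over blocks. The entire cost therefore comes from the reduction to distances.

**Example 4.2 (the rate $p^{2/3}$).** Take blocks $x=(1-s)/2$, where $s\in\{-1,1\}^4$ has mass function
$$\tfrac1{16}\big\{1+\tfrac14(s_1s_2+s_3s_4\pm s_1s_2s_3s_4)\big\},$$
with the plus sign for $F$ and the minus sign for $G$. Then $(F,G)\in\mathcal H_3$.

Before contamination, a block of $y$ can be identified with $(2s-s'-s'')/2$, where $s',s''$ are independent copies of $s$. Its only nonzero off-diagonal covariances are $\Sigma_{12}=\Sigma_{34}=3/8$. The only fourth moment that differs between the two laws is that of the product of all four coordinates, and the difference is $9/16$. Each block therefore contributes $8(3/8)^2(9/16)>0$ to $\Omega(F)-\Omega(G)$. This contribution is continuous in $\eta$, so it remains positive for small fixed $\eta$. The critical sample size has exact order $p^{2/3}$.

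**Example 4.3 (purely discrete data).** Omit the contamination in Example 4.1. Under $G$, all distances within the second sample are even. Under $F$, this event has probability $2^{1-m}$. Thus $m\to\infty$ suffices for every $r$, and Theorem 3.1 fails without a continuous component.

## 5. Discussion and Conclusion

The limitation found in [22] has two sources. Insensitivity to bivariate marginals belongs to the energy statistic, and another function of the same $L^1$ distances removes it. Beyond bivariate marginals, the limitation belongs to the distance matrix. No choice of statistic, graph or bandwidth avoids the sample sizes $p^{1/2}$, $p^{2/3}$ and, up to logarithms, $p$. Escaping them requires something outside this framework, such as the groups of coordinates used in [8].

Several questions remain open. For $r\ge4$, our bounds differ by a factor $\log^2p$, and we expect that $N=o(p)$ suffices for trivial power. We do not know an efficient way to compute $\Lambda_R$, so polynomial time tests may face a longer hierarchy. It would also be useful to replace the finite window in Assumption 2 by a mixing condition.

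## Appendix A. Technical Details

### A.1. Centering and Integration by Parts

In Sections A.1–A.5, $C$ and $c$ are positive constants depending only on the parameters of Theorem 3.1. They may change from line to line. The constant in (3.1) is chosen last, and it forces $p$ to be large. Put
$$L=\lceil(r+3)\log p\rceil,\qquad\tau=p^{-3(r+4)} .$$

An *array* is a matrix with independent regular rows and univariate marginals $\mu_u$. Realize row $i$ as in Assumption 2, with variables $\xi_{iu}=(\omega_{iu},\varepsilon_{iu})$, indicators $b_{iu}$ and intervals $I_{iu}$. For $u>p$ the second component of $\xi_{iu}$ is absent. We call $u$ the *position* of $\xi_{iu}$. Column $u$ of the array depends only on the positions in its *window* $\{u,\dots,u+\kappa\}$.

Let $\bar\psi_u=\iint\psi\,d\mu_u\,d\mu_u$ and
$$a_u(x)=\int\psi(x,y)\,d\mu_u(y)-\bar\psi_u,\qquad\psi_u(x,y)=\psi(x,y)-a_u(x)-a_u(y)-\bar\psi_u .$$
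Let $\mathcal E$ be the family of subsets of $[N]$ of size one or two, and let $\mathcal E_i$ consist of the $N$ members containing $i$. We regard $\mathbb R^{\mathcal E_i}$ as a subspace of $\mathbb R^{\mathcal E}$. Any $A\in\mathbb R^{\mathcal E}$ can be written as $\sum_iA^i$, where $A^i\in\mathbb R^{\mathcal E_i}$ keeps the entries with $\min e=i$.

Define $T_u\in\mathbb R^{\mathcal E}$ by
$$T_u(i)=a_u(z_{iu}),\qquad T_u(ij)=\psi_u(z_{iu},z_{ju}),$$
and put $T=\sum_uT_u$. The entries of $T_u$ are bounded by $4M$, and $T_u(e)$ integrates to zero over any one row in $e$. Since
$$D_{ij}=\sum_u\bar\psi_u+T(i)+T(j)+T(ij),$$
it suffices to prove Theorem 3.1 for $T$ and its counterpart $T'$.

Let $v_{iu}=\partial T_u/\partial\varepsilon_{iu}$, taken as a right derivative. Then $v_{iu}\in\mathbb R^{\mathcal E_i}$ and $|v_{iu}|^2\le CN$.

**Lemma A.1.** *There are bounded random vectors $\zeta_{iu}\in\mathbb R^{\mathcal E_i}$ and $s_u\in\mathbb R^{\mathcal E}$, and a bounded random matrix $B_u$ on $\mathbb R^{\mathcal E}$, all depending only on the window of $u$, with the following properties.*

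*(a) On $\mathbb R^{\mathcal E_i}$, we have $Ev_{iu}\zeta_{iu}^{\top}=I$ and $E\zeta_{iu}\zeta_{iu}^\top\preceq CI$.*

*(b) $EB_u=I$ and $Es_u=0$. For deterministic $A$, we have $E|B_uA|^2\le CN|A|^2$ and $E\langle s_u,A\rangle^2\le C|A|^2$.*

*(c) Let $f$ be smooth, with $f$ and $\nabla f$ bounded. Let $A$ and $Y$ be random vectors not depending on $\varepsilon_{1u},\dots,\varepsilon_{Nu}$, with $\|A\|<\infty$. Then*
$$E\langle B_uA,\nabla f(T_u+Y)\rangle=E\big[\langle s_u,A\rangle f(T_u+Y)\big].$$

*Proof.* Fix $i,u$. Replace each point in Assumption 3 by the uniform law on a subinterval of $I_{iu}$ that contains it and has length $\min\{\ell,\delta/(16M)\}$. This changes each of the two expressions by at most $\delta/2$. Taking differences of these densities and normalizing gives functions $f_0,f_1,f_2$ on $I_{iu}$, bounded by $C$ and with integral zero, such that
$$\int f_0a_u=1,\qquad\iint f_1(x)\psi_u(x,y)f_2(y)\,dx\,dy=1 .$$
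On $I_{iu}$ we have $\mu_u\ge(\eta/\ell)\,dx$. Hence $f_2\,dx=\gamma\,d\mu_u$ for a function $\gamma$ with $|\gamma|\le C$ and $\int\gamma\,d\mu_u=0$.

For $l=0,1$, put
$$w_l(x)=-\frac{\ell}{P(b_{iu}=1)}\int_{\inf I_{iu}}^xf_l .$$
These functions vanish at both ends of $I_{iu}$. So for Lipschitz $g$,
$$E[b_{iu}w_l(\varepsilon_{iu})g'(\varepsilon_{iu})]=\int f_l\,g .$$
Define
$$\zeta_{iu}(i)=b_{iu}w_0(\varepsilon_{iu}),\qquad\zeta_{iu}(ij)=b_{iu}w_1(\varepsilon_{iu})\gamma(z_{ju}).$$
The diagonal entries of $Ev_{iu}\zeta_{iu}^\top$ equal one by construction. In an off-diagonal entry of either matrix in (a), some row $j\ne i$ occurs in exactly one factor. Integrating over that row gives zero. This proves (a).

Now set
$$B_uA=\sum_iv_{iu}\langle\zeta_{iu},A^i\rangle,\qquad\langle s_u,A\rangle=-\sum_i\Big\langle\frac{\partial\zeta_{iu}}{\partial\varepsilon_{iu}},A^i\Big\rangle .$$
Part (a) gives $EB_u=I$. Each $e$ lies in at most two of the sets $\mathcal E_i$, so
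$$E|B_uA|^2\le2\sum_iE\big[|v_{iu}|^2\langle\zeta_{iu},A^i\rangle^2\big]\le CN|A|^2 .$$
The entry $s_u(e)$ is bounded by $C$, depends only on the rows in $e$, and integrates to zero over any one of them. The entries are therefore centered and orthogonal, which proves (b). Part (c) is integration by parts in each $\varepsilon_{iu}$, with no boundary terms. ∎

### A.2. Bounds on High Order Derivatives

Let $W$ be a standard Gaussian vector in $\mathbb R^{\mathcal E}$, independent of everything else. Fix a measurable $H_0:\mathbb R^{\mathcal E}\to[0,1]$ and put $H(x)=EH_0(x+\tau W)$.

Given $t\in[p]$, call a random element *local* if it depends only on positions within distance $p/4$ of $t$ and on auxiliary variables independent of the array.

**Lemma A.2.** *Assume (3.1), and let $V=\sum_{u\ne t}T_u$ and $1\le k\le L+1$. For any local tensor $Q$ of order $k$ and any local vector $y$,*
$$\big|E\langle Q,\nabla^kH(V+y)\rangle\big|\le(Ck/p)^{k/2}\|Q\| .$$

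*Proof.* Write $\tau W=\tau'(W_0+\dots+W_k)$, with independent standard Gaussian vectors $W_l$ and $\tau'=\tau/\sqrt{k+1}$. Put
$$f(x)=EH_0(x+\tau'W_0),\qquad Y=V+y+\tau'(W_1+\dots+W_k).$$
Then $0\le f\le1$, all derivatives of $f$ are bounded, and we must estimate $E\langle Q,\nabla^kf(Y)\rangle$.

There is a supply of at least $c_1p$ columns whose windows are pairwise disjoint and avoid the local positions. Suppose a tensor $P$ of order $l\ge1$ does not depend on the windows of some group of $g$ of these columns. Let $\bar B$ and $\bar s$ be the averages of $B_u$ and $s_u$ over the group. They act on the first index of $P$, the latter by contraction. Lemma A.1(c) gives
$$E\langle P,\nabla^lf(Y)\rangle=E\langle\bar sP,\nabla^{l-1}f(Y)\rangle+E\langle(I-\bar B)P,\nabla^lf(Y)\rangle.\tag{A.1}$$
By independence of the windows and Lemma A.1(b),
$$\|\bar sP\|^2\le\frac{C_1}{g}\|P\|^2,\qquad\|(I-\bar B)P\|^2\le\frac{C_1N}{g}\|P\|^2 .$$

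Put $g_0=c_1p/(2k)$. Choose $J\le C\log p$ so that $4^{-J}/\tau'\le p^{-1/2}$. Apply (A.1) successively $J$ times, each time to the last term of the preceding application. At step $j$, use a new group of size $\lceil2^{-j}g_0+16C_1N\rceil$.

After step $j$, the remaining tensor of order $l$ has norm at most $4^{-j}\|P\|$. The tensors of order $l-1$ produced along the way have total norm at most
$$\sum_{j\ge1}4^{1-j}(C_12^j/g_0)^{1/2}\|P\|\le Cg_0^{-1/2}\|P\| .$$
To the last remaining tensor of order $l$, apply Gaussian integration by parts in a vector among $W_1,\dots,W_k$ on which it does not depend. This gives a tensor of order $l-1$ with norm at most $4^{-J}\|P\|/\tau'\le p^{-1/2}\|P\|$.

Altogether,
$$E\langle P,\nabla^lf(Y)\rangle=E\langle P',\nabla^{l-1}f(Y)\rangle,\qquad\|P'\|\le(Ck/p)^{1/2}\|P\| .$$
The only new variables on which $P'$ depends are the windows and the Gaussian vector just used. Starting from $Q$, we may therefore repeat the procedure $k$ times. By (3.1), the number of columns required is at most
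$$k\{g_0+J(16C_1N+1)\}\le c_1p .$$
Since $|f|\le1$, the lemma follows. ∎

### A.3. Removing the Gaussian Noise

**Lemma A.3.** *Under (3.1), $\mathrm{TV}(T,T+\tau W)\le Cp^{-r}$.*

*Proof.* We first bound $\mathrm{TV}(T,T+a)$ for deterministic $a\in\mathbb R^{\mathcal E_i}$. Write $v_u=v_{iu}$. Lemma A.1(a) and the Cauchy–Schwarz inequality give $Ev_uv_u^\top\succeq cI$.

We use the matrix Chernoff inequality [19, Theorem 1.1]. For independent positive semidefinite $N\times N$ matrices of operator norm at most $R$, whose expectations sum to at least $\mu I$, it states that the least eigenvalue of their sum is below $\mu/2$ with probability at most $Ne^{-\mu/(8R)}$. Applying it to columns with disjoint windows gives
$$P\Big(\sum_uv_uv_u^\top\succeq4I\Big)\ge1-Ne^{-cp/N}.$$

Choose $h\in[\tau^{2/3}/2,\tau^{2/3}]$ with $\ell/h$ an integer, and cut each $I_{iu}$ into cells of length $h$. Condition on everything except the locations of $\varepsilon_{i1},\dots,\varepsilon_{ip}$ within their cells. Let $\bar v_u$ be the value of $v_u$ at the center of its cell, and let $o_u$ be the diameter of its range over the open cell.

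As a function of $\varepsilon_{iu}$, each entry of $v_u$ has total variation at most $2M$. Hence $Eo_u\le CNh$. By Markov's inequality, outside an event of probability $Ne^{-cp/N}+CNp\sqrt h$, we have both
$$\sum_uo_u\le\sqrt h\qquad\text{and}\qquad\bar{\mathbf v}\bar{\mathbf v}^\top\succeq I,\quad\text{where }\bar{\mathbf v}=(\bar v_1,\dots,\bar v_p).$$
These two properties are determined by the conditioning. Suppose they hold.

Choose $N$ columns of $\bar{\mathbf v}$ forming a matrix $B$ of largest absolute determinant. By Cramer's rule, the entries of $B^{-1}\bar{\mathbf v}$ lie in $[-1,1]$. Therefore $B^{-1}$ has operator norm at most $\sqrt{Np}\le p$.

Condition also on the locations in all other columns. The entries of $T$ outside $\mathcal E_i$ are now constant, and those in $\mathcal E_i$ have the form
$$\text{constant}+B\{x+\phi(x)\}.$$
Here $x$ is uniform on $[-h/2,h/2]^N$, $\phi(0)=0$, and $\phi$ is Lipschitz with constant $\varrho=p\sqrt h<1$.

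The map $x\mapsto x+\phi(x)$ has a $(1-\varrho)^{-1}$-Lipschitz inverse. So $x+\phi(x)$ has density at most $\{(1-\varrho)h\}^{-N}$. Both this vector and its translate by $B^{-1}a$ lie in the centered cube of side $h(1+\varrho')$, where $\varrho'=\varrho\sqrt N+2p|a|/h$. Each of the two laws is thus within total variation distance
$$1-\Big(\frac{1-\varrho}{1+\varrho'}\Big)^N\le N(\varrho+\varrho')$$
of the uniform law on that cube. Averaging over the conditioning gives
$$\mathrm{TV}(T,T+a)\le Ne^{-cp/N}+CN^{3/2}p\sqrt h+4Np|a|/h .$$

Finally, write $\tau W=\sum_i\tau W^i$. By the triangle inequality and translation invariance,
$$\mathrm{TV}(T,T+\tau W)\le p^2e^{-cp/N}+Cp^4(\sqrt h+\tau/h)\le Cp^{-r}.\qquad∎$$

### A.4. The Effect of One Column

We use formal power series $A=\sum_kA_k$ in $\theta\in\mathbb R^{\mathcal E}$, identifying the homogeneous part $A_k$ with its symmetric coefficient tensor. Distinct monomials are orthogonal. Since symmetrization is an orthogonal projection,
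$$|PQ|\le|P|\,|Q|,\qquad\Big|\sum_e\theta_eP_e\Big|^2\le\sum_e|P_e|^2\tag{A.2}$$
for homogeneous polynomials, the $P_e$ having a common degree.

Call $A$ *tame* if $|A_0|\le1$ and $|A_k|\le(CNk)^{k/2}$ for all $k\ge1$. By (A.2), a product of boundedly many tame series is tame, with a larger constant. So is the exponential of a tame series with zero constant term, because $k$ has at most $2^k$ compositions.

For $V=\sum_uc_uT_u$, define the formal series $\chi_V=Ee^{\langle\theta,V\rangle}$. The *valence* of row $i$ in a monomial $\prod_e\theta_e^{\alpha_e}$ is $\sum_{e\ni i}\alpha_e$. Let $\mathcal R$ be the ring of series in which no monomial has a row of valence one. It contains the reciprocal of each of its members with constant term one. By the centering of $T_u$, we have $\chi_V\in\mathcal R$. In degree $k$ the valences sum to at most $2k$, so a monomial of a series in $\mathcal R$ involves at most $k$ rows.

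All deterministic series below are built from series $\chi_V$. Setting $\theta_e=0$ for $e\not\subset S$ turns each of them into the corresponding series for the subarray with rows in $S$. This allows us to improve crude coefficient bounds.

**Lemma A.4.** *Suppose such a series satisfies $|P_k|\le\sqrt N(CNk)^{k/2}$, and that the same bound holds for every subarray, with $N$ replaced by its number of rows. If each monomial of $P_k$ involves at most $k-d$ rows, where $0\le d\le r$ and $d<k$, then*
$$|P_k|\le N^{-d/2}(C'Nk)^{k/2}.$$

*Proof.* Put $v=k-d$. If $N\ge v$, every monomial survives restriction to some set of $v$ rows. Orthogonality gives
$$|P_k|^2\le\binom Nv\,v\,(Cvk)^k\le e^vv^{d+1}(Ck)^kN^v .$$
If $N<v$, the last bound follows directly from the hypothesis. The factor $e^vv^{d+1}$ is at most exponential in $k$. ∎

For a deterministic series $A$ and a random vector $V$, define
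$$[A,V]=\sum_{k=0}^LE\langle A_k,\nabla^kH(V)\rangle .$$

**Lemma A.5.** *Let $t\in[p]$, $U\subset[p]\setminus\{t\}$, $V=\sum_{u\in U}T_u$ and $\rho=\chi_{V+T_t}/\chi_V$.*

*(a) The series $\rho$ and $1/\rho$ are tame. No relation between $N$ and $p$ is required.*

*(b) Let $U=[p]\setminus\{t\}$ and let $A$ be tame. If (3.1) holds with a sufficiently large constant, depending also on the tameness constant of $A$, then*
$$\big|[A,V+T_t]-[A\rho,V]\big|\le p^{-r-1}.$$

*Proof.* For $s\in[0,1]$, put $V_s=V+sT_t$, $\chi_s=\chi_{V_s}$ and $\lambda^s=(\partial_s\chi_s)/\chi_s$. All estimates are uniform in $s$.

*Step 1: a resampling identity.* Let $\xi^{iu}$ be the collection $\xi$ with $\xi_{iu}$ replaced by an independent copy. Write $E'$ for expectation over the copies, and put
$$\Delta_{iu}=V_s(\xi^{iu})-V_s(\xi).$$
This vector lies in $\mathbb R^{\mathcal E_i}$, satisfies $|\Delta_{iu}|^2\le CN$, and depends only on positions within $\kappa$ of $u$.

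Let $Q$ be a homogeneous polynomial whose coefficients are bounded functions of $\xi$. Order the variables $\xi_{iu}$ arbitrarily, and decompose $Q-EQ$ into martingale differences. Let $\widetilde Q_{iu}$ be the difference belonging to $\xi_{iu}$, evaluated at $\xi^{iu}$. Then
$$E'\widetilde Q_{iu}=0,\qquad\sum_{i,u}\|\widetilde Q_{iu}\|^2\le\|Q\|^2 .$$
Since $\xi^{iu}$ and $\xi$ have the same law, every continuous $f$ satisfies
$$E[Qf(V_s)]=EQ\cdot Ef(V_s)+\sum_{i,u}E\big[\widetilde Q_{iu}\{f(V_s+\Delta_{iu})-f(V_s)\}\big].\tag{A.3}$$

For $j\ge1$, define
$$\mathcal L_jQ=\frac1{j!}\sum_{i,u}E'\big[\widetilde Q_{iu}\langle\theta,\Delta_{iu}\rangle^j\big].$$
For fixed $u$, the sum over $i$ equals $\sum_e\theta_eP_e$, where
$$P_e=\sum_{i\in e}E'\big[\widetilde Q_{iu}\,\Delta_{iu}(e)\langle\theta,\Delta_{iu}\rangle^{j-1}\big].$$
Each $P_e$ has at most two terms. By (A.2),
$$\Big\|\sum_e\theta_eP_e\Big\|^2\le2\sum_iE\big[|\widetilde Q_{iu}|^2|\Delta_{iu}|^{2j}\big]\le(CN)^j\sum_i\|\widetilde Q_{iu}\|^2 .$$
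Suppose $Q$ depends only on an interval of $q$ positions. Only those $u$ contribute, so the Cauchy–Schwarz inequality gives
$$\|\mathcal L_jQ\|\le\sqrt q\,(CN)^{j/2}\|Q\|.\tag{A.4}$$
Moreover, $\mathcal L_jQ$ depends only on the same interval enlarged by $\kappa$ at each end.

*Step 2: proof of (a).* Define
$$Q_1=\langle\theta,T_t\rangle,\qquad Q_k=\sum_{j=1}^{k-1}\mathcal L_jQ_{k-j}\quad(k\ge2).\tag{A.5}$$
Then $Q_k$ has degree $k$ and depends only on positions within $\kappa k$ of $t$. Also $\|Q_1\|\le CN$. Unfolding (A.5) over the compositions of $k-1$ and using (A.4), we obtain
$$\|Q_k\|\le2^k(Ck)^{(k-1)/2}(CN)^{(k-1)/2}\,CN\le\sqrt N\,(C'Nk)^{k/2}.\tag{A.6}$$

Apply (A.3), coefficient by coefficient, with $Q=Q_k$ and $f=e^{\langle\theta,\cdot\rangle}$. Summing over $k$ and using (A.5) gives
$$\sum_{k\ge1}E\big[Q_ke^{\langle\theta,V_s\rangle}\big]=\chi_s\sum_{k\ge1}EQ_k+\sum_{k\ge2}E\big[Q_ke^{\langle\theta,V_s\rangle}\big].$$
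Each degree contains only finitely many terms. Since $E[Q_1e^{\langle\theta,V_s\rangle}]=\partial_s\chi_s$, we conclude that $\lambda^s_k=EQ_k$.

Now $\lambda^s\in\mathcal R$, and (A.6) holds for every subarray. Lemma A.4 with $d=0$ shows that $\lambda^s$ is tame. Hence
$$(\chi_1/\chi_s)^{\pm1}=\exp\Big(\pm\int_s^1\lambda^{s'}ds'\Big)$$
are tame. Taking $s=0$ proves (a).

*Step 3: proof of (b).* Put $A^s=A\chi_1/\chi_s$. This series is tame, with $A^1=A$, $A^0=A\rho$ and $\partial_sA^s=-A^s\lambda^s$. For a random homogeneous polynomial $P$ of degree $k$, write $\mathcal J(P)=E\langle P,\nabla^kH(V_s)\rangle$. Then
$$\frac d{ds}[A^s,V_s]=\sum_{a=0}^L\Big\{\mathcal J(A^s_aQ_1)-\sum_{k=1}^{L-a}\mathcal J(A^s_a\lambda^s_k)\Big\}.\tag{A.7}$$

For $a+k\le L$, apply (A.3) to each coefficient of $A_a^sQ_k$, with $f$ the corresponding derivative of $H$. Taylor's formula yields
$$\mathcal J(A_a^sQ_k)=\mathcal J(A_a^s\lambda_k^s)+\sum_{j=1}^{L-a-k}\mathcal J(A_a^s\mathcal L_jQ_k)+\mathrm{Rem}_{a,k}.$$
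With $l=L+1-a-k$, the remainder is
$$\mathrm{Rem}_{a,k}=\sum_{i,u}\int_0^1\frac{(1-z)^{l-1}}{(l-1)!}\,E\Big\langle A_a^s\,\widetilde{(Q_k)}_{iu}\langle\theta,\Delta_{iu}\rangle^l,\ \nabla^{L+1}H(V_s+z\Delta_{iu})\Big\rangle\,dz .$$
Sum over $k\le L-a$. By (A.5), the terms $\mathcal J(A_a^sQ_k)$ with $k\ge2$ cancel the terms containing $\mathcal L_j$. Thus (A.7) equals
$$\mathcal J(A_L^sQ_1)+\sum_{a+k\le L}\mathrm{Rem}_{a,k}.$$

Counting the indices $a,k,i,u$, this expression has at most $CNL^3$ nonzero terms. Each involves a local polynomial of degree $L+1$ whose norm, by (A.2) and (A.6), is at most $\sqrt N(CNL)^{(L+1)/2}$. The shifts $sT_t+z\Delta_{iu}$ are local as well. Lemma A.2 gives
$$\Big|\frac d{ds}[A^s,V_s]\Big|\le CN^{3/2}L^3\Big(\frac{CNL^2}{p}\Big)^{(L+1)/2}.$$
By (3.1), we may assume $CNL^2/p\le e^{-2}$ and $CN^{3/2}L^3\le p^2$. The right side is then at most $p^2e^{-L}\le p^{-r-1}$. Integrating over $s$ proves (b). ∎

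### A.5. Proof of Theorem 3.1

Take $\mathbf Z$ and $\mathbf Z'$ to be independent. For $U\subset[p]$, let $\chi_U$ and $\chi'_U$ be the series of $\sum_{u\in U}T_u$ and $\sum_{u\in U}T'_u$. Define
$$V^{(t)}=\sum_{u\le t}T_u+\sum_{u>t}T'_u,\qquad S^{(t)}=V^{(t)}-T_t=V^{(t-1)}-T'_t .$$
The matrix that takes its first $t$ columns from $\mathbf Z$ and the rest from $\mathbf Z'$ is an array, with underlying variables $(\omega_{iu},\omega'_{iu})$. The preceding lemmas apply to it.

This hybrid loses the dependence across the cut at $t$. We compensate with the series
$$R^{(t)}=\frac{\chi_{[1,p]}}{\chi_{[1,t]}\,\chi_{(t,p]}},\qquad R^{(0)}=R^{(p)}=1 .$$
Columns up to $t$ are independent of columns beyond $t+\kappa$. Hence, with all index sets intersected with $[p]$,
$$R^{(t)}=\frac{\chi_{[1,p]}}{\chi_{[1,p]\setminus(t,t+\kappa]}}\cdot\frac{\chi_{(t+\kappa,p]}}{\chi_{(t,p]}} .$$
This is a product of at most $2\kappa$ series covered by Lemma A.5(a), so it is tame.

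Put $\rho=\chi_{[t,p]}/\chi_{(t,p]}$ and $\rho'=\chi'_{[t,p]}/\chi'_{(t,p]}$. Directly from the definitions,
$$R^{(t)}\frac{\chi_{V^{(t)}}}{\chi_{S^{(t)}}}=R^{(t)}\frac{\chi_{[1,t]}}{\chi_{[1,t-1]}}=R^{(t-1)}\rho,\qquad\frac{\chi_{V^{(t-1)}}}{\chi_{S^{(t)}}}=\rho' .$$
Two applications of Lemma A.5(b) give
$$\big|[R^{(t)},V^{(t)}]-[R^{(t-1)},V^{(t-1)}]\big|\le\big|[P,S^{(t)}]\big|+2p^{-r-1},\qquad P=R^{(t-1)}(\rho-\rho').\tag{A.8}$$
The series $P$ is tame, for the full arrays and for all subarrays.

We now use the matching marginals. Consider a monomial in which every row has valence at most $r$. Its coefficient in $\chi_U$ is a linear combination of expectations of products of entries $T_u(e)$. Each product involves at most $r$ coordinates of any one row. Since rows are independent, the coefficient is the same in $\chi'_U$.

Thus $\chi_U-\chi_U'$ lies in the ideal $\mathcal I\subset\mathcal R$ of series in which every monomial has a row of valence at least $r+1$. The identity
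$$\rho-\rho'=\frac{(\chi_{[t,p]}-\chi'_{[t,p]})-\rho'(\chi_{(t,p]}-\chi'_{(t,p]})}{\chi_{(t,p]}}$$
shows that $P\in\mathcal I$.

If a monomial of $P$ has degree $k$ and involves $v$ rows, then
$$k\ge r+1\qquad\text{and}\qquad2k\ge2(v-1)+r+1 .$$
Hence $v\le k-d$, where $d=\lfloor r/2\rfloor$. Lemmas A.4 and A.2 now yield
$$\big|[P,S^{(t)}]\big|\le N^{-d/2}\sum_{k=r+1}^L\Big(\frac{CNk^2}{p}\Big)^{k/2}\le N^{-d/2}\Big(\frac{CN}p\Big)^{(r+1)/2}\sum_{k\ge r+1}k^{r+1}e^{-(k-r-1)},$$
where we again used $CNL^2/p\le e^{-2}$. The last sum is a constant.

Sum (A.8) over $t=1,\dots,p$. Since $R^{(0)}=R^{(p)}=1$,
$$|EH(T)-EH(T')|\le C\Big(\frac{N^{r+1-d}}{p^{\,r-1}}\Big)^{1/2}+2p^{-r}.$$
The bound is uniform in $H_0$, so it holds for $\mathrm{TV}(T+\tau W,T'+\tau W)$. Lemma A.3 removes the noise from both vectors at a cost of $Cp^{-r}$. Finally, $r+1-d=\lceil r/2\rceil+1$. ∎

### A.6. Proof of Theorem 3.2

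Let $\nu=\lfloor(n\wedge m)/3\rfloor$. Constants in $O(\cdot)$ depend only on $\kappa$. We use two standard facts about sums of $p$ bounded variables with a bounded range of dependence. Their joint cumulants of any fixed order are $O(p)$, and consequently their centered moments of order $2j$ are $O(p^j)$. The variable $K_{ij}$ is a centered sum of this kind, also conditionally on $y_i$.

(1) We have $EU_s=|E_Fy^{\otimes s}-E_Gy^{\otimes s}|^2$. Since $\sum c_a^2=\sum c_a^3=6$, the tensor $Ey^{\otimes s}$ is six times the $s$th central moment of $\Phi$ for $s=2,3$. Under $\mathcal H_{s-1}$ the lower moments agree, so $EU_s=36\,\Gamma_s(F,G)$.

Also $EK_{ij}^{2s}=O(p^s)$ and $E[K_{ij}^s\mid y_i]=O(p)$. Hence
$$\operatorname{var}U_s=O(p^2/\nu+p^s/\nu^2)=o(p^2),$$
and Chebyshev's inequality applies.

(2) Work within one sample. Put $A_{ij}=K_{ij}^2-EK_{12}^2$ and
$$S_i=E[A_{ij}\mid y_i]=\langle y_i,\Sigma y_i\rangle-EK_{12}^2 .$$
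The kernel $h=(A_{12}-A_{45})(A_{13}-A_{67})$ has mean $ES_1^2=\Omega$ and second moment $O(p^4)$.

The operator $\Sigma$ is banded in the coordinate index. So $S_1$ and $\langle y_2,\Sigma y_3\rangle$ are centered sums of the above kind, with fourth moments $O(p^2)$. Conditional independence and the moment–cumulant formula give
$$E[A_{12}A_{13}\mid y_1]=S_1^2,\qquad E[A_{12}A_{13}\mid y_1,y_2]=A_{12}S_1,$$
$$E[A_{12}A_{13}\mid y_2,y_3]=S_2S_3+2\langle y_2,\Sigma y_3\rangle^2+O(p).$$
Their second moments are $O(p^2)$, $O(p^3)$ and $O(p^2)$. By Jensen's inequality, the last bound also covers conditioning on $y_2$ or $y_3$ alone.

The other three products in $h$ involve disjoint pairs. Their conditional expectations vanish given one argument, and equal zero or some $S_iS_j$ given two. Hoeffding's variance formula for $U$-statistics now gives
$$\operatorname{var}U_4=O\big(p^2/\nu+p^3/\nu^2+p^4/\nu^3\big)=o(p^2).$$
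Since $EU_4=\Omega(F)-\Omega(G)$, Chebyshev's inequality completes the proof. ∎

### A.7. Proof of Theorem 3.3

The matrix $\Xi$ is the Gram matrix of the vectors $\Phi(Z_i)-\Phi(Z_1)$. A common phase does not affect a modulus, so
$$\Lambda_R=\sup_{|f|\le R}\Big|\frac1n\sum_ie^{\mathrm i\langle f,\Phi(X_i)\rangle}-\frac1m\sum_je^{\mathrm i\langle f,\Phi(Y_j)\rangle}\Big|,$$
where $f$ ranges over $L^2[0,1]^p$. The population version is zero when $F=G$. Under the stated alternative it is at least $\beta$: the constant functions $f_u=-t_u$ satisfy $|f|=|t|$ and $\langle f,\Phi(z)\rangle=\langle t,z\rangle-\sum_ut_u$.

Let
$$\epsilon_X=\sup_{|f|\le R}\Big|\frac1n\sum_ie^{\mathrm i\langle f,\Phi(X_i)\rangle}-Ee^{\mathrm i\langle f,\Phi(X)\rangle}\Big| .$$
The contraction inequality [15, Theorem 4.12] states that applying a $1$-Lipschitz function vanishing at zero increases an expected absolute Rademacher supremum by at most a factor of two. Apply it, after symmetrization, to $\cos-1$ and to $\sin$. Since $|\Phi|^2\le p$, we obtain
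$$E\epsilon_X\le8R\sqrt{p/n}\le\beta/8 .$$
Changing one observation changes $\epsilon_X$ by at most $2/n$. The bounded differences inequality gives $P(\epsilon_X\ge\beta/4)\le e^{-n\beta^2/128}$, and the same holds for the second sample. Outside these two events, $\Lambda_R$ differs from its population version by less than $\beta/2$. ∎
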